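\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vn}{\mathbf n}
\newcommand{\im}{\mathrm i}
\newcommand{\1}{\mathbb I}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Sharp interlaced mixing rates for the lexicographic Lindeberg condition on stationary random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependent Lindeberg theorem for cluster functionals on $\ZZ^d$ requires that a sum of covariances $T_\vn$, formed by visiting the blocks in lexicographic order, tend to zero. We determine which rates of decay of the interlaced mixing coefficient $\rho(l)$ guarantee this, assuming that block variances converge and block boundaries are negligible. For $d\ge2$, the condition $\sum\rho(l)/l<\infty$ is sufficient and no weaker rate is. Under a mild fourth moment condition, the exact requirement on cubes is $\rho(l)\log l\to0$, and for $d=1$ no rate is needed. The lower bounds come from regularly varying fields for which $T_\vn$ can diverge although the number of exceedances is asymptotically normal. The loss is due to the order alone: if the blocks are visited in random order, $T_\vn$ tends to zero in mean whenever $\rho(l)\to0$.
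\end{abstract}

\maketitle

\section{Introduction}

Statistics of rare events are commonly analysed by cutting the sample into blocks and showing that the blocks are nearly independent. Bardet \emph{et al.} \cite{BDLR} reduced this step to the convergence to zero of one sum of covariances. G\'omez-Garc\'ia applied their criterion to the cluster functionals of Drees and Rootz\'en \cite{DR}, first for time series \cite{G18} and then for random fields \cite{G20}, where the blocks are visited row after row. Bounding this sum by mixing coefficients of the field is left for later work in \cite{G20}. We do so here for the interlaced coefficient, and we construct fields showing that the resulting rates cannot be improved.

We use the setting of \cite{G20}. Let $X=(X_x)_{x\in\ZZ^d}$ be a strictly stationary field with values in a Euclidean space, and write $[m]=\{1,\dots,m\}$. For $\vn=(n_1,\dots,n_d)$, let $X_{\vn,x}=L_\vn(X_x)$ be normalized observations, with $L_\vn$ measurable. Fix a relevance set $A\not\ni0$ and put $v_\vn=\PP(X_{\vn,0}\in A)$. Given integers $r_i=r_{n_i}$, the \textbf{block} $Y_j$, $j\in\ZZ^d$, consists of the $X_{\vn,x}$ with $(j_i-1)r_i<x_i\le j_ir_i$ for all $i$. Set
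\[
m_i=\lfloor n_i/r_i\rfloor,\qquad D=\prod_i[m_i],\qquad M=|D|,\qquad n_\vn=\prod_in_i,\qquad r_\vn=\prod_ir_i.
\]
The \textbf{core} of a block is the smallest sub-block containing all its entries in $A$. A \textbf{cluster functional} is a measurable real function $f$ of the block that depends only on the core and vanishes when no entry is in $A$. Define
\[
w_j=\frac{f(Y_j)-\EE f(Y_j)}{\sqrt{n_\vn v_\vn}},\qquad Z_\vn(f)=\sum_{j\in D}w_j,
\]
and, with $\succ$ the lexicographic order and $\Cov(U,V)=\EE UV-\EE U\,\EE V$,
\begin{equation}\label{T}
T_\vn(f)=\sum_{j\in D}\Bigl|\Cov\Bigl(\exp\Bigl(\im\sum_{k\in D,\ k\succ j}w_k\Bigr),\ \exp(\im w_j)\Bigr)\Bigr|.
\end{equation}
The coefficient $T_{\vn,\mathbf t}(f_1,\dots,f_k)$ of \cite{G20} is $T_\vn(\sum t_if_i)$. Theorem 3 of that paper gives the asymptotic normality of $Z_\vn$ when these coefficients tend to zero and Assumptions (Bas), (Lin) and (Cov) below hold. Limits are taken as $\min_in_i\to\infty$, over all $\vn$ or along a given sequence.

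The \textbf{interlaced mixing coefficient} $\rho(l)$ is the supremum of the correlations between a square integrable function of $(X_x)_{x\in V}$ and one of $(X_x)_{x\in V'}$, over all $V,V'\subset\ZZ^d$ at sup-norm distance at least $l$. If Rosenblatt's coefficient over the same pairs of sets tends to zero, it is comparable to $\rho(l)$ \cite{B93}, so our rate conditions may be read for either coefficient.

Suppose that $\rho(l)\to0$ and that Assumptions (Bas), (Cov) and (Neg) of Section \ref{Res} hold. We prove the following.
\begin{enumerate}
\item If $\sum\rho(l)/l<\infty$, then $T_\vn\to0$. For $d\ge2$, no monotone rate with a divergent series suffices.
\item Add the fourth moment condition (Mom). For $d=1$, $T_\vn\to0$ without any rate. For $d\ge2$ and cubic samples and blocks, $\rho(l)\log l\to0$ suffices, and no weaker monotone rate does, for any lexicographic order.
\item One always has $T_\vn=o(\log M)$, and for $d\ge2$ this cannot be improved.
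\item If $\succ$ is replaced by a uniformly random order, then $T_\vn\to0$ in mean.
\end{enumerate}
The counterexamples satisfy both (Lin) and the conclusion of \cite[Theorem 3]{G20}. They show that its dependence hypothesis is not necessary, even for the number of exceedances of a strongly mixing field.

It is well known that asymptotic normality itself needs no rate under interlaced mixing: see Bradley \cite{B92}, Peligrad \cite{P96}, and Bradley and Tone \cite{BT}. The series in (1) is Ibragimov's condition for sequences that are $\rho$-mixing between past and future \cite{I75}. To our knowledge, the thresholds for \eqref{T} and their dependence on the dimension and the order are new. Three classical ideas lie behind them: the logarithmic loss in triangular truncation \cite{KP}, the strong summability of Fourier series \cite[Chapter XIII]{Z}, of which the case $d=1$ is a nonlinear analogue, and Garsia's use of random rearrangements \cite{Ga}.

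Section \ref{Res} contains the upper bounds. Section \ref{Ex} contains the construction and the lower bounds.

\section{Results}\label{Res}

Let $\mathcal F$ be a class of cluster functionals. The first three assumptions are those of \cite{G20}, and all are required for every $f,g\in\mathcal F$.
\begin{itemize}
\item[\textbf{(Bas)}] $r_i=o(n_i)$, $r_\vn v_\vn\to\tau<\infty$ and $n_\vn v_\vn\to\infty$.
\item[\textbf{(Lin)}] $M\,\EE[w_0^2\1_{\{|w_0|>\epsilon\}}]\to0$ for every $\epsilon>0$.
\item[\textbf{(Cov)}] $(r_\vn v_\vn)^{-1}\Cov(f(Y_0),g(Y_0))\to c(f,g)$.
\item[\textbf{(Neg)}] There are integers $l_\vn\to\infty$ with $2l_\vn<\min_ir_i$ such that $\Var(f(Y_0)-f(Y_0'))=o(r_\vn v_\vn)$, where $Y_j'$ is $Y_j$ with $l_\vn$ layers removed from each face.
\item[\textbf{(Mom)}] $\kappa:=M\,\EE w_0^4=o((\log M)^{-4})$.
\end{itemize}
These conditions pass to the linear span of $\mathcal F$, and (Mom) implies (Lin). Condition (Neg) is a mean square form of the negligibility condition proposed in \cite{G20}. For bounded $f$, it holds whenever $\min_i r_i\to\infty$. Also, for bounded $f$ we have $\kappa=O(1/(n_\vn v_\vn))$, so (Mom) holds if $(\log M)^4=o(n_\vn v_\vn)$, which is automatic when $\tau>0$.

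\emph{Throughout this section we assume (Bas), (Cov), (Neg) and $\rho(l)\to0$.} We fix $f$ in the span of $\mathcal F$ and take $\vn$ large. Constants $C$ do not depend on $\vn$. Let $w_j'$ be defined like $w_j$ from $Y_j'$. For finite $J\subset\ZZ^d$ put
\[
S(J)=\sum_{j\in J}w_j,\qquad p(J)=\frac{|J|}M,\qquad \xi_j=e^{\im w_j}-\EE e^{\im w_j},\qquad \delta=\rho(l_\vn)+\sqrt M\,\|w_0-w_0'\|_2.
\]
Then $\delta\to0$ and $\|\xi_j\|_2\le\|w_j\|_2\le C/\sqrt M$. We write $\dist(J,J')$ for the distance between the sets of sites covered by the blocks indexed by $J$ and by $J'$. A \emph{grid} is a product of $d$ partitions of $\ZZ$ into intervals.

The first lemma is standard \cite{B92,BS}, and we include the short proof.

\begin{lem}\label{mom}
Let $(\zeta_a)$ be a finite family of centered complex variables, each a function of the blocks in one cell of a grid, with different cells for different $a$. Then
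\[
\EE\Bigl|\sum\zeta_a\Bigr|^2\le C\sum\EE|\zeta_a|^2,\qquad
\EE\Bigl|\sum\zeta_a\Bigr|^4\le C\Bigl(\sum\EE|\zeta_a|^2\Bigr)^2+C\sum\EE|\zeta_a|^4.
\]
\end{lem}

\begin{proof}
Splitting the cells into $2^d$ parity classes, we may assume that they cover sites at mutual distance at least $\min_i r_i$, and that $\rho(\min_i r_i)\le1/8$. Divide the cells into two groups, with sums $U$ and $V$. On functions of one group, centered conditional expectation given the other has norm at most $1/8$ in $L^2$ and at most $2$ in $L^\infty$. By interpolation its norm in $L^4$ is at most $1/2$. Hence, for $q\in\{2,4\}$, we have $\|U-V\|_q\ge\|U\|_q-\frac12\|V\|_q$, and likewise with $U,V$ exchanged. Adding gives $\|U+V\|_q\le4\|U-V\|_q$. Averaging over all divisions yields $\EE|\sum\zeta_a|^q\le C\,\EE(\sum|\zeta_a|^2)^{q/2}$. This is the first claim. Applying it to $|\zeta_a|^2-\EE|\zeta_a|^2$ gives the second.
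\end{proof}

\begin{lem}[Decoupling]\label{dec}
Let $J,J'$ be finite and disjoint, and let $U$ be a function of the blocks in $J'$. For $\zeta=w$ or $\zeta=\xi$,
\[
\sum_{j\in J}|\EE[U\zeta_j]|\le C\min\{\delta,\rho(\dist(J,J'))\}\,\|U\|_2\sqrt{p(J)}.
\]
In particular,
\begin{gather}
\sum_{j\in J}|\Cov(w_j,S(J'))|\le C\min\{\delta,\rho(\dist(J,J'))\}\sqrt{p(J)p(J')},\label{rect}\\
\Bigl|\sum_{j,k\in J,\ j\ne k}\Cov(w_j,w_k)\Bigr|\le C\delta\,p(J).\label{off}
\end{gather}
\end{lem}

\begin{proof}
The left side equals $\EE[U\sum_J\epsilon_j\zeta_j]$ for suitable $|\epsilon_j|=1$, so Lemma \ref{mom} gives the bound with $\rho$. For the bound with $\delta$, define $\zeta_j'$ from $w_j'$. Then $\|\zeta_j-\zeta_j'\|_2\le\delta/\sqrt M$, and the sites used by the $\zeta_j'$, $j\in J$, are at distance at least $l_\vn$ from those used by $U$. Apply Lemma \ref{mom} to both $\zeta_j'$ and $\zeta_j-\zeta_j'$. Taking $U=S(J')$ gives \eqref{rect}. Finally, the sum in \eqref{off} is four times the average of $\Cov(S(K),S(J\setminus K))$ over all $K\subset J$.
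\end{proof}

For a total order $\pi$ on $D$, let $T_\vn^\pi(f)$ be \eqref{T} with $\pi$ in place of $\succ$.

\begin{prop}[Random order]\label{rand}
The average of $T_\vn^\pi(f)$ over all $\pi$ is at most $C\delta$. If (Lin) also holds, then
\begin{equation}\label{clt}
\max_{J\subset D}\bigl|\EE e^{\im S(J)}-e^{-c(f,f)p(J)/2}\bigr|\to0.
\end{equation}
In particular, the finite-dimensional distributions of $Z_\vn$ then converge to those of a centered Gaussian process with covariance $c$.
\end{prop}

\begin{proof}
Order a set $J\subset D$ uniformly at random, and condition on the set $K$ of its first $s$ elements. The $s$th element is uniform on $K$, and its successors form $J\setminus K$. By Lemma \ref{dec}, the conditional mean of the $s$th term of the coefficient is
\[
\frac1s\sum_{j\in K}\bigl|\EE[e^{\im S(J\setminus K)}\xi_j]\bigr|\le\frac{C\delta}{\sqrt{sM}}.
\]
The sum over $s\le M$ is at most $2C\delta$, and $J=D$ gives the first claim.

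For every order, telescoping bounds $|\EE e^{\im S(J)}-(\EE e^{\im w_0})^{|J|}|$ by the corresponding coefficient, so this difference is at most $2C\delta$. By (Lin) and (Cov), $\EE e^{\im w_0}=1-(c(f,f)+o(1))/(2M)$. This proves \eqref{clt}, and the last claim follows by linearity in $f$.
\end{proof}

For the lexicographic order we need a dyadic decomposition. Let $i\in[d]$ and let $s\ge0$ be an integer with $2^s<m_i$. A \emph{pair of type $(i,s)$} consists of
\[
J=\{a\}\times I\times\prod_{q>i}[m_q],\qquad J'=\{a\}\times I'\times\prod_{q>i}[m_q],
\]
where $a\in\prod_{q<i}[m_q]$, and $I$ and $I'\neq\emptyset$ are the intersections with $[m_i]$ of the left and right halves of a dyadic interval $\{b2^{s+1}+1,\dots,(b+1)2^{s+1}\}$. The \emph{weight} of the type is $p=2^s/(m_1\cdots m_i)$. There are at most $1/p$ pairs of this type, and $p(J),p(J')\le p$. The number of types is at most $C\log M$.

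Let $K$ be the set of indices in $D$ that succeed all of $J'$, and put $\Phi_{J'}=e^{\im S(K)}$. The set $D_j=\{k\in D:k\succ j\}$ is the disjoint union of the lexicographic intervals $J'$ over all pairs with $j\in J$. Telescoping therefore gives $e^{\im S(D_j)}-1=\sum\Phi_{J'}(e^{\im S(J')}-1)$, summed over these pairs. Write $c_j=\EE[e^{\im S(D_j)}\xi_j]$, so that $T_\vn=\sum|c_j|$. For any $|\epsilon_j|=1$, with $\Xi(J)=\sum_J\epsilon_j\xi_j$, we obtain
\begin{equation}\label{tel}
\sum_{j\in D}\epsilon_jc_j=\sum_{(J,J')}c_{J,J'},\qquad c_{J,J'}=\EE\bigl[\Phi_{J'}(e^{\im S(J')}-1)\,\Xi(J)\bigr].
\end{equation}
Lemmas \ref{mom} and \ref{dec} give $|c_{J,J'}|\le C\delta p$.

\begin{thm}[Arbitrary rectangles]\label{dini}
We have $T_\vn(f)=o(\log M)$. If $\sum_l\rho(l)/l<\infty$, then $T_\vn(f)\to0$.
\end{thm}

\begin{proof}
Choose the $\epsilon_j$ so that \eqref{tel} equals $T_\vn$. Each type contributes at most $C\delta$, which proves the first claim.

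Fix a pair of type $(i,s)$ and let $g=\lceil2^{s/2}\rceil$. Let $J_0$ be $J$ without its last $2g$ layers in direction $i$ (possibly empty). Replacing $J$ by $J_0$ changes $c_{J,J'}$ by at most $Cp2^{-s/4}$. Let $K_1$ consist of the indices in $K$ whose $i$th coordinate is within $g$ of that of some index in $J_0$. Then $p(K_1)\le C2^s/m_i$ and
\[
\dist\bigl(J_0,\,J'\cup(K\setminus K_1)\bigr)\ge g,\qquad \dist(J',\,J_0\cup K_1)\ge g.
\]
By the first inequality, $|\EE[e^{\im S(K\setminus K_1)}(e^{\im S(J')}-1)\Xi(J_0)]|\le C\rho(g)p$. The error made by omitting the factor $e^{\im S(K_1)}$ here is at most $\EE[|S(J')|V]$, where $V=|e^{\im S(K_1)}-1|\,|\Xi(J_0)|$. By the second inequality,
\[
\EE[|S(J')|V]\le\EE|S(J')|\,\EE V+\rho(g)\|S(J')\|_2\|V\|_2\le Cp\bigl(\sqrt{p(K_1)}+\rho(g)\bigr).
\]
Summing over the pairs, we find
\[
T_\vn\le C\sum_{s\ge0}\min\{\delta,\rho(2^{s/2})+2^{-s/4}\}+C\sum_{i=1}^d\ \sum_{2^s<m_i}\min\bigl\{\delta,\sqrt{2^s/m_i}\bigr\}.
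\]
The last sum is $O(\sqrt\delta)$. The first tends to zero by dominated convergence, since the hypothesis gives $\sum_s\rho(2^{s/2})<\infty$.
\end{proof}

The next lemma reduces $T_\vn$ to ordinary covariances. It is used for both upper and lower bounds. Put $b_j=\Cov(w_j,S(D_j))$ and $B_\vn=\sum_{j\in D}|b_j|$.

\begin{lem}[Linearization]\label{lin}
Under (Mom),
\[
\bigl(e^{-c(f,f)/2}-o(1)\bigr)B_\vn-o(1)\le T_\vn(f)\le B_\vn+o(1).
\]
\end{lem}

\begin{proof}
Let $\varphi_j=\EE e^{\im S(D_j)}$. By \eqref{clt}, it suffices to prove that $\sum_j|c_j+\varphi_jb_j|\to0$. For suitable $|\epsilon_j|=1$ this sum equals $\sum(c_{J,J'}+b_{J,J'})$, where
\[
b_{J,J'}=\EE\Bigl[S(J')\sum_{j\in J}\epsilon_j\varphi_jw_j\Bigr].
\]
Fix a type of weight $p$ and let $R$ be its total contribution. By \eqref{rect} and the bound on $c_{J,J'}$, we have $|R|\le C\delta$.

For a second bound, put $\theta=\sqrt{p+\kappa}$ and $\zeta_{J'}=S(J')\sum_J\epsilon_jw_j$. Lemma \ref{mom} and Taylor's formula show that each of
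\[
\|\zeta_{J'}\|_2,\qquad\|e^{\im S(J')}-1-\im S(J')\|_2,\qquad\Bigl\|\Xi(J)-\im\sum_{j\in J}\epsilon_jw_j\Bigr\|_2
\]
is at most $C\theta\sqrt p$. Hence $c_{J,J'}=-\EE[\Phi_{J'}\zeta_{J'}]+O(p\theta)$. For $j\in J$ we have $D_j\setminus K\subset J\cup J'$, so $|\varphi_j-\EE\Phi_{J'}|\le C\sqrt p$. By Lemma \ref{mom} again, $b_{J,J'}=\EE\Phi_{J'}\,\EE\zeta_{J'}+O(p^{3/2})$. Therefore
\[
R=-\sum\Cov(\Phi_{J'},\zeta_{J'})+O(\theta),
\]
with the sum taken over the pairs of the fixed type.

Now telescope once more: $\Phi_{J'}-1=\sum\Phi_{L'}(e^{\im S(L')}-1)$, summed over the pairs $(L,L')$ with $J\cup J'\subset L$. These pairs belong to at most $C\log(2/p)$ coarser types. A pair $(L,L')$ of weight $p'$ has at most $p'/p$ of the sets $J\cup J'$ inside $L$, and these lie in distinct cells of a grid. By the Cauchy--Schwarz inequality and Lemma \ref{mom}, its contribution is at most
\[
\|S(L')\|_2\,\Bigl\|\sum_{J\cup J'\subset L}(\zeta_{J'}-\EE\zeta_{J'})\Bigr\|_2\le C\sqrt{p'}\sqrt{p'/p}\;\theta\sqrt p=Cp'\theta.
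\]
Each coarser type thus contributes at most $C\theta$, and $|R|\le C(\sqrt p+\sqrt\kappa)\log(2/p)$.

For each $i$ the weights form a geometric progression in $(0,1)$. Combining the two bounds on $R$ and summing over the types gives
\[
\sum_j|c_j+\varphi_jb_j|\le C\sqrt\delta+C\sqrt\kappa\,(\log M)^2\to0.\qedhere
\]
\end{proof}

\begin{thm}[Sequences and balanced rectangles]\label{cube}
Under (Mom),
\[
T_\vn(f)\le C\sum_{1\le i<q\le d}\bigl(\rho(\sqrt{m_q})+m_q^{-1/4}\bigr)\log m_i+o(1).
\]
Thus $T_\vn(f)\to0$ if $d=1$. The same holds if $\rho(l)\log l\to0$ and $\log m_i=O(\log m_q)$ whenever $i<q$.
\end{thm}

\begin{proof}
By Lemma \ref{lin}, it is enough to bound $B_\vn$. By \eqref{off}, $|\sum_jb_j|\le C\delta$. Changing one coordinate at a time, we get
\[
B_\vn\le C\delta+\frac1M\sum_{j,k\in D}|b_j-b_k|\le C\delta+2\sum_{q=1}^d\ \max_{0<t<m_q}\ \sum_{j\in D\cap(D-te_q)}|b_j-b_{j+te_q}|,
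\]
where $e_q$ is the $q$th unit vector. Fix $q$ and $t$, and let $Q=D\cap(D-te_q)$. By stationarity, $b_{j+te_q}$ is the sum of $\Cov(w_j,w_k)$ over $k\in D-te_q$ with $k\succ j$. It therefore suffices to bound
\[
\sum_{j\in Q}\Bigl|\sum_{k\in P,\ k\succ j}\Cov(w_j,w_k)\Bigr|
\]
when $P$ is $D\setminus Q$ or $(D-te_q)\setminus Q$. Each of these boxes lies on one side of $Q$ in direction $q$. So the first coordinate $i$ in which $j$ and $k$ differ satisfies $i\le q$.

Consider first the terms with $i=q$. For each common value of the first $q-1$ coordinates they form, if there are any, a product set $J\times J'$ with $p(J),p(J')\le1/(m_1\cdots m_{q-1})$. By \eqref{rect} their total is at most $C\delta$.

For $i<q$, decompose dyadically in direction $i$ as before. For each $s$ we obtain at most $1/p$ product sets $J\times J'\subset Q\times P$ with $p(J),p(J')\le p$, where $p$ is the weight of $(i,s)$. The part of $J$ in the $\lceil\sqrt{m_q}\rceil$ layers nearest to $P$ has at most $2pM/\sqrt{m_q}$ elements. The rest of $J$ is at distance at least $\sqrt{m_q}$ from $P$. By \eqref{rect}, each $s$ contributes at most $C(m_q^{-1/4}+\rho(\sqrt{m_q}))$, and there are at most $C\log m_i$ values of $s$.
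\end{proof}

\section{Asymptotic behavior of $T_\vn$ for a regularly varying field}\label{Ex}

Let $d\ge2$, and let $a:\{1,2,\dots\}\to(0,1]$ be non-increasing with $a(l)\to0$. We construct one field with $\rho\le a$ that gives all the lower bounds. Its absolute values are independent. Its signs are tilted by Gaussian fields whose covariances imitate $a(\|h\|_\infty)/(h_1h_2)$. This kernel sums to zero over centered boxes, but it produces a harmonic series over the successors of an off-center block.

For integers $\nu\ge1$ and $L\ge\ell_\nu:=\lceil2^{\nu/d}\rceil$, define on $\ZZ$
\[
\phi_\nu(h)=\ell_\nu^{-2}(\ell_\nu-|h|)_+,\qquad \psi_{\nu,L}(h)=\sum_{y=1}^L\frac{\phi_\nu(h-y)-\phi_\nu(h+y)}y.
\]
The function $\phi_\nu$ is an even probability mass function. The function $\psi_{\nu,L}$ is odd, and non-negative for $h\ge0$. By Jensen's inequality,
\begin{equation}\label{harm}
\psi_{\nu,L}(h)\ge1/h\qquad\text{for }\ell_\nu\le h\le L-\ell_\nu.
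\end{equation}
On $\ZZ^d$ put
\begin{equation}\label{G}
G_{\nu,L}(h)=\prod_i\phi_\nu(h_i)+\frac1{16d^2}\sum_{i<q}\psi_{\nu,L}(h_i)\psi_{\nu,L}(h_q)\prod_{s\ne i,q}\phi_\nu(h_s).
\end{equation}
The Fourier transform $\widehat\phi_\nu$ takes values in $[0,1]$. Recall that $|\sum_{y\le L}\sin(y\theta)/y|<2$ for all $L$ and $\theta$ \cite[Chapter II]{Z}. Thus $\widehat\psi_{\nu,L}$ is $\widehat\phi_\nu$ times a purely imaginary function of modulus at most $4$, and $0\le\widehat G_{\nu,L}\le2$. Moreover, $G_{\nu,L}(0)\le2^{-\nu}$, and $G_{\nu,L}(h)=0$ for $\|h\|_\infty\ge2L$.

Let $\mu_L=(a(2L)-a(2L+2))/2$, so that $\sum_{L'\ge L}\mu_{L'}=a(2L)/2$. Take independent centered stationary Gaussian fields $H_{\nu,L}$ with covariances $2^\nu\mu_LG_{\nu,L}$, and set $H_\nu=\sum_{L\ge\ell_\nu}H_{\nu,L}$. The covariance $\Gamma_\nu$ of $H_\nu$ satisfies
\begin{equation}\label{spec}
\Gamma_\nu(0)\le\tfrac12,\qquad 0\le\widehat\Gamma_\nu\le2^\nu a(2\ell_\nu).
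\end{equation}
Independently, let $(R_x)$ be i.i.d.\ with $\PP(R_x>y)=1/y$ for $y\ge1$. Define $\nu(x)$ by $2^{\nu(x)-1}<R_x\le2^{\nu(x)}$, so that $\PP(\nu(x)=\nu)=2^{-\nu}$. Given all these variables, draw independent signs $\sigma_x$, equal to $+1$ with probability $\frac12+\frac14\sin H_{\nu(x)}(x)$. Finally set
\[
X_x=\sigma_xR_x.
\]
This field is strictly stationary and has symmetric Pareto margins. Since the $|X_x|$ are independent, it is regularly varying with limit measures carried by the axes.

\begin{lem}\label{mix}
The field $X$ satisfies $\rho(l)\le a(l)$ for all integers $l\ge1$.
\end{lem}

\begin{proof}
By approximation, it suffices to consider bounded functions $U,U'$ of $X$ on finite sets $V,V'$ at distance at least $l$. Write $H=(H_\nu)_\nu=H^0+H^1$, where $H^0$ collects the terms with $2L\le l$. The restrictions of $H^0$ to $V$ and $V'$ are independent, so $U$ and $U'$ are independent given $H^1$. It is therefore enough to show that $\Var\EE[U\mid H^1]\le a(l)\Var U$.

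Let $\Psi(z)=\EE[U\mid H=z]$, where $z=(z_{\nu,x})_{\nu\ge1,\,x\in V}$. Given $H=z$, the $X_x$ are independent, with densities $1+\frac12\sigma_x\sin z_{\nu(x),x}$ relative to the symmetric Pareto law. Hence $\partial\Psi/\partial z_{\nu,x}$ is the conditional covariance of $U$ with the score
\[
\1_{\{\nu(x)=\nu\}}\,\frac{\sigma_x\cos z_{\nu,x}}{2+\sigma_x\sin z_{\nu,x}}.
\]
Conditionally, these scores are centered and orthogonal, with variances
\[
2^{-\nu}\frac{\cos^2z_{\nu,x}}{4-\sin^2z_{\nu,x}}\le2^{-\nu}.
\]
Bessel's inequality gives $\sum_{\nu,x}2^\nu(\partial\Psi/\partial z_{\nu,x})^2\le\Var(U\mid H=z)$.

The fields $H_\nu^1$ are independent, and the covariance operator of $H^1_\nu$ has norm at most $2^{\nu+1}\sum_{2L>l}\mu_L\le2^\nu a(l)$. Apply the Gaussian Poincar\'e inequality to $z\mapsto\EE\Psi(z+H^0)$, first for finitely many $\nu$ and then for all $\nu$ by martingale convergence. With Jensen's inequality, this gives
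\[
\Var\EE[U\mid H^1]\le a(l)\,\EE\sum_{\nu,x}2^\nu\Bigl(\frac{\partial\Psi}{\partial z_{\nu,x}}(H)\Bigr)^2\le a(l)\Var U.\qedhere
\]
\end{proof}

For thresholds $u_\vn\ge1$, take $X_{\vn,x}=u_\vn^{-1}X_x\1_{\{X_x>u_\vn\}}$ and $A=(1,\infty)$, so that $v_\vn=1/(2u_\vn)$. Let $f$ be the cluster functional that counts the entries in $A$.

\begin{thm}[Lower bound]\label{low}
For this field and functional, assume (Bas), $\min_ir_i\to\infty$ and $(\log M)^4=o(n_\vn v_\vn)$. Then (Lin), (Cov), (Neg) and (Mom) hold, and $Z_\vn(f)$ converges in law to $\mathcal N(0,1)$. If moreover $v_\vn^{-1/d}=o(\min_in_i)$, then
\begin{equation}\label{lb}
T_\vn(f)\ge c_d\sum_{h_0\le h\le n_1/4}\frac{a(4\max\{h,n_2\})}h-o(1),\qquad h_0=\max\{r_1,3v_\vn^{-1/d}\},
\end{equation}
where $c_d>0$ depends only on $d$. If the $n_i$ are equal and the $r_i$ are equal, then \eqref{lb} holds for all $2^dd!$ lexicographic orders obtained by permuting and reflecting the axes.
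\end{thm}

\begin{proof}
\emph{Covariances.} Let $I_x=\1_{\{X_x>u_\vn\}}$ and $q_\nu=\PP(R_0>u_\vn,\ \nu(0)=\nu)$. Then $q_\nu\le2^{-\nu}$, $\sum q_\nu=2v_\vn$, and $q_\nu=0$ unless $2^\nu>u_\vn$. Since $u_\vn\to\infty$, it follows that
\begin{equation}\label{small}
\sum_\nu q_\nu^2\,2^\nu a(2\ell_\nu)=o(v_\vn).
\end{equation}
Conditioning on $H$, and using $\EE[\sin H_\nu(0)\sin H_\nu(h)]=e^{-\Gamma_\nu(0)}\sinh\Gamma_\nu(h)$, we find for $h\ne0$ that
\begin{equation}\label{cov}
\Cov(I_0,I_h)=\sum_\nu\beta_\nu\sinh\Gamma_\nu(h)=\sum_\nu\beta_\nu\Gamma_\nu(h)+\eta(h),\qquad\beta_\nu=\frac{q_\nu^2e^{-\Gamma_\nu(0)}}{16}.
\end{equation}
We have $|\sinh y-y|\le y^2$ for $|y|\le1$. Parseval's identity and \eqref{spec} give $\sum_h\Gamma_\nu(h)^2\le2^\nu a(2\ell_\nu)$. Hence $\sum_{h\ne0}|\eta(h)|=o(v_\vn)$ by \eqref{small}.

\emph{The assumptions.} For finite $V$, \eqref{spec} gives $|\sum_{x\ne y\in V}\Gamma_\nu(y-x)|\le|V|2^\nu a(2\ell_\nu)$. Therefore $\Var\sum_{x\in V}I_x=|V|v_\vn(1+o(1))$, uniformly in $V$. This proves (Cov) with $c(f,f)=1$, and (Neg) for any $l_\vn\to\infty$ with $l_\vn=o(\min_ir_i)$. Since $f(Y_0)$ is bounded by a binomial variable with parameters $r_\vn$ and $2v_\vn$, we have $\EE f(Y_0)^4=O(r_\vn v_\vn)$. Thus $\kappa=O(1/(n_\vn v_\vn))$, which gives (Mom) and (Lin). Asymptotic normality follows from Lemma \ref{mix} and Proposition \ref{rand}.

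\emph{Reduction to a signed sum.} By Lemma \ref{lin}, it suffices to prove \eqref{lb} for $B_\vn$. Let $D'=\{j\in D:j_2\le m_2/2\}$ and $D''=D\setminus D'$. For $j\in D'$ and $k\in D''$,
\[
\1_{\{k\succ j\}}=\1_{\{k_1\ge j_1\}}=\tfrac12\bigl(1+\1_{\{k_1=j_1\}}+\sgn(k_1-j_1)\bigr).
\]
In $\sum_{j\in D'}b_j$, the pairs inside $D'$ contribute $O(\delta)$ by \eqref{off}. The first two terms of the last display contribute $O(\delta)$ by \eqref{rect}, applied to $(D',D'')$ and to its $m_1$ slices. Hence
\[
B_\vn\ge\tfrac12|\Sigma|-O(\delta),\qquad\Sigma=\sum_{j\in D',\,k\in D''}\sgn(k_1-j_1)\Cov(w_j,w_k).
\]

Insert \eqref{cov} and \eqref{G} into $\Sigma$. The remainder $\eta$ contributes $o(1)$. For each product in \eqref{G}, the sum over sites factorizes over the coordinates. The first factor vanishes if the function of $h_1$ is even. For $q\ge3$, the $q$th factor vanishes if the function of $h_q$ is odd. So only the term $(i,q)=(1,2)$ survives. With $N_i=m_ir_i$ and $N_2'=r_2\lfloor m_2/2\rfloor$, we obtain
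\[
\Sigma=\frac1{16d^2n_\vn v_\vn}\sum_\nu2^\nu\beta_\nu\sum_{L\ge\ell_\nu}\mu_LF_1\cdots F_d+o(1),
\]
where
\begin{align*}
F_1&=\sum_{x,y\in[N_1]}\sgn\bigl(\lceil y/r_1\rceil-\lceil x/r_1\rceil\bigr)\psi_{\nu,L}(y-x),\\
F_2&=\sum_{1\le x\le N_2'<y\le N_2}\psi_{\nu,L}(y-x),\qquad F_q=\sum_{x,y\in[N_q]}\phi_\nu(y-x)\quad(q\ge3).
\end{align*}

\emph{The harmonic series.} Every summand in every $F_i$ is non-negative, so we may discard terms. Keep only the $\nu$ with $1/v_\vn\le2^\nu<2/v_\vn$, and only $L\ge n_2$. For this $\nu$ we have
\[
q_\nu=2^{-\nu},\qquad 2^\nu\beta_\nu\ge v_\vn/64,\qquad \ell_\nu\le3v_\vn^{-1/d}=o(\min_in_i).
\]
In $F_1$, a lag $h\ge r_1$ occurs $2(N_1-h)_+$ times, counting both signs. In $F_2$, a lag $h\le N_2/3$ occurs $h$ times. By \eqref{harm}, for large $\vn$,
\[
F_1\ge n_1\sum_{h_0\le h\le\min\{n_1/4,\,L/2\}}\frac1h,\qquad F_2\ge\frac{N_2}3-\ell_\nu\ge\frac{n_2}4,\qquad F_q\ge N_q-\ell_\nu\ge\frac{n_q}2.
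\]
Exchange the sums over $h$ and $L$. Since $\sum_{L\ge\max\{n_2,2h\}}\mu_L\ge\frac12a(4\max\{h,n_2\})$, we obtain \eqref{lb}.

Finally, permuting the axes preserves the law of $X$. Reflecting an axis only changes the signs of some terms in \eqref{G}, in the same way for all $\nu$ and $L$. The main term of $\Sigma$ then changes at most by a sign, which proves the last claim.
\end{proof}

\begin{rmk}
It is suggested in \cite{G20} to compute $T_\vn$ from the separated blocks $Y_j'$. If $l_\vn=o(\min_ir_i)$, the bound \eqref{lb} persists, with a smaller $c_d$. Indeed, Section \ref{Res} applies to the $w_j'$, and the factorization and the signs above are unchanged. Only a proportion $o(1)$ of the pairs is lost at the lags $h_0\le h\le n_1/4$ in $F_1$, $N_2/6\le h\le N_2/3$ in $F_2$, and $|h|<\ell_\nu$ in $F_q$.
\end{rmk}

\begin{cor}[Sharp rates]\label{sharp}
Let $d\ge2$ and let $a$ be as above. Consider all stationary fields with $\rho\le a$, with all normalizations, block sizes and cluster functionals satisfying (Bas), (Lin), (Cov) and (Neg).
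\begin{enumerate}
\item[(a)] $T_\vn(f)\to0$ in all these cases if and only if $\sum_la(l)/l<\infty$. Otherwise there is a case, also satisfying (Mom), in which $T_\vn(f)\to\infty$ along a sequence $\vn\to\infty$.
\item[(b)] Restrict to $\vn=(n,\dots,n)$, cubic blocks and (Mom). Then $T_\vn(f)\to0$ in all cases if and only if $a(l)\log l\to0$. Moreover, there is a case in which, for every lexicographic order,
\[
T_\vn(f)\ge c_d'\,a(4n)\log n-o(1),\qquad c_d'>0.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency is given by Theorems \ref{dini} and \ref{cube}. For necessity, use Theorem \ref{low} with $v_\vn=1/r_\vn$. Then $\tau=1$ and $n_\vn v_\vn\sim M$, so the logarithmic condition holds.

(a) If the series diverges, choose integers with $s^2\le n(s)<n'(s)<n(s+1)$ and
\[
\sum_{n(s)\le h\le n'(s)/4}\frac{a(4h)}h\ge s.
\]
Put $r_n=s$ for $n(s)\le n<n(s+1)$. Along $\vn=(n'(s),n(s),\dots,n(s))$ we have $v_\vn^{-1/d}=s=o(n(s))$ and $h_0=3s$. Hence \eqref{lb} gives $T_\vn(f)\ge c_ds-o(1)$.

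(b) Take $r_n=\lfloor\sqrt n\rfloor$. The sum in \eqref{lb} is then asymptotic to $\frac12a(4n)\log n$. By monotonicity, this tends to zero only if $a(l)\log l\to0$.
\end{proof}

\begin{rmk}
Since $a$ may decrease arbitrarily slowly, part (b) shows that the bound $o(\log M)$ in Theorem \ref{dini} is optimal for $d\ge2$. For $a(l)=(1+\log l)^{-\beta}$ with $0<\beta<1$, Theorem \ref{cube} gives the matching upper bound, so in that example $T_\vn(f)$ is of exact order $(\log n)^{1-\beta}$. For the same field and blocks, the random-order coefficient of Proposition \ref{rand} tends to zero in mean. We do not know whether (Mom) can be omitted from Theorem \ref{cube}.
\end{rmk}

\end{document}
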